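# The Price of Dropping Integrality in Cardinality-Constrained Programs: A Sharp Comparison of Sum-of-Squares Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burdakov, Kanzow, and Schwartz showed that the binary variables in a complementarity model of the constraint $\|x\|_0\le\kappa$ can be relaxed to $[0,1]$ without changing the solutions. We determine what this step costs when optimality has to be certified. We consider polynomial data and sum-of-squares relaxations that allow products of constraints. Every bound certified at order $d$ for the binary model with $\kappa+d-1$ nonzeros is certified at order $2d$ for the continuous model with $\kappa$ nonzeros. The shift $d-1$ cannot be reduced for any $d\ge2$, even if $2d$ is replaced by an arbitrary function of $d$. Without a shift, a binary certificate on a compact set is recovered at order $D$ up to an error $O(D^{-2})$. We give a linear objective over a polytope in $\mathbb R^n$ for which the binary relaxation is exact at order two, while the continuous one has error $\Theta(D^{-2})$ for $3\le D\le\min\{\kappa,n-\kappa\}-2$. In a four-variable example, the binary relaxation is exact at order five and the continuous one at no order.

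**Key words.** cardinality constraints, complementarity constraints, sums of squares, semidefinite relaxation, randomized rounding, finite convergence

**AMS subject classifications.** 90C22, 90C23, 90C27, 90C33

## 1. Introduction

Let $f,g_1,\dots,g_m$ be real polynomials, let $X:=\{x\in\mathbb R^n\mid g_j(x)\ge0\ \forall j\}$, and let $0<\kappa<n$ be an integer. Our subject is the problem

$$f^*:=\inf\{f(x)\mid x\in X,\ \|x\|_0\le\kappa\},\tag{1.1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. Burdakov, Kanzow, and Schwartz [3] express its constraints as

$$x\in X,\qquad e^Tz\le\kappa,\qquad x_i(1-z_i)=0\quad\forall i=1,\dots,n;\tag{1.2}$$

their auxiliary variable is $y=e-z$. We call (1.2) the *binary model* if $z\in\{0,1\}^n$ and the *continuous model* if $z\in[0,1]^n$. The right-hand side of $e^Tz\le\kappa$ is the *budget*. By [3, Theorems 3.1 and 3.2], both models have the same solutions $x$ as (1.1).

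Integrality is therefore redundant for describing the solutions. Is it also redundant for proving that they are optimal? The standard certificates for polynomial problems come from the sum-of-squares hierarchy [8]. Write $\beta_d(k)$ and $\rho_d(k)$ for its bounds of order $d$ in the binary and the continuous model with budget $k$, where products of constraints are allowed in both. Our main result is

$$\beta_d(\kappa+d-1)\ \le\ \rho_{2d}(\kappa)\ \le\ \beta_{2d}(\kappa),\tag{1.3}$$

together with the optimality of the shift. For every $d\ge2$ and every real $0\le s<d-1$, there are instances with $\beta_d(\kappa+s)=f^*$ but $\rho_D(\kappa)<f^*$ for all $D\le\min\{\kappa,n-\kappa\}-d$. In this sense, integrality is worth exactly $d-1$ nonzeros at order $d$.

At equal budgets, dropping integrality can raise the order needed for exactness from two to $\Omega(n)$, or destroy finite convergence altogether. All of our examples have a linear objective and a polytope $X$, whose variable bounds are written as quadratic inequalities. Polyhedral sets are the case in which the continuous model satisfies the Guignard constraint qualification everywhere [3, Corollary 4.5].

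Semidefinite relaxations of (1.1) have been studied extensively at low order. Wiegele and Zhao [17] relax the binary model for portfolio problems. Bomze, Peng, Qiu, and Yıldırım [2] compare conic relaxations of binary big-M and complementarity models; see also [6] for recent compact relaxations. Lämmel and Shikhman [7] measure a different cost of continuous reformulation, namely the additional saddle points of a regularized version. We know of no earlier comparison of the two hierarchies at general order.

The closest tool is the independent rounding of Barak et al. [1, section 6.3], which turns variables in $[0,1]$ into binary ones inside a sum-of-squares argument. It preserves multilinear moments, but not a budget constraint. Our new ingredient for (1.3) is an exact identity for rounding with probabilities $z_i^2$. The lower bounds combine Grigoriev's knapsack functional [5] with the constraint pattern of an example of Scheel and Scholtes [13]. Differentiating a certificate at a minimizer is a familiar way to exclude it, cf. [10], and the use of Markov's inequality for degree lower bounds follows Stengle [15].

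Section 2 defines the hierarchies and states the classical results we use. Section 3 transfers certificates from the binary to the continuous model, and section 4 establishes the limits of such a transfer. Section 5 contains some final remarks.

*Notation:* We write $e$ for the vector of ones and $b\circ x$ for the componentwise product. We put $u_i:=z_i(1-z_i)$, $u_T:=\prod_{i\in T}u_i$, and $g_J:=\prod_{j\in J}g_j$. Empty products equal one, and $\sup\emptyset=-\infty$.

## 2. Preliminaries

The continuous model imposes $u_i\ge0$, and the binary model imposes $u_i=0$. This is also the only difference between the two hierarchies.

**Definition 2.1.** Let $d\ge1$ be an integer and $k\in\mathbb R$. The cone $P_d(k)$ consists of all finite sums of polynomials

$$q^2g_Ju_T,\qquad q^2g_Ju_T\,(k-e^Tz),\qquad h\,x_i(1-z_i)\qquad(q,h\in\mathbb R[x,z]),$$

each of degree at most $2d$. The cone $B_d(k)$ also admits summands $hu_i$ of degree at most $2d$. We set

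$$\rho_d(k):=\sup\{\gamma\mid f-\gamma\in P_d(k)\},\qquad \beta_d(k):=\sup\{\gamma\mid f-\gamma\in B_d(k)\}.$$

For fixed $d$, these are values of semidefinite programs of polynomial size. Evaluation at feasible points of the binary model gives

$$\rho_d(k)\le\beta_d(k)\le f^*\qquad\forall k\ge\kappa.\tag{2.1}$$

If $f-\gamma\in B_d(k)$, then for all $x\in\mathbb R^n$ and $b\in\{0,1\}^n$ we have

$$f(x)-\gamma=s_0(x,b)+s_1(x,b)(k-e^Tb)+\sum_ih_i(x,b)\,x_i(1-b_i).\tag{2.2}$$

Here $\deg h_i\le 2d-2$, and $s_0,s_1$ are sums of terms $q^2g_J$ of degree at most $2d$ and $2d-1$, respectively. In particular, every $q$ occurring in $s_1$ has degree at most $d-1$.

We use three classical facts.

- *Markov–Lukács theorem* [16]. A univariate polynomial of degree at most $2j$ that is nonnegative on $[0,1]$ equals $\sigma+t(1-t)\sigma'$, where $\sigma,\sigma'$ are sums of squares and both summands have degree at most $2j$.
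- *Markov's inequality* [12]. On an interval of length one, a polynomial $H$ of degree at most $\mu$ satisfies $\max|H'|\le2\mu^2\max|H|$.
- *Schmüdgen's theorem* [14]. If $X$ is compact, every polynomial that is positive on $X$ is a sum of terms $q^2g_J$.

Finally, let $G_t$ be the linear functional on $\mathbb R[\xi_1,\dots,\xi_N]$ that vanishes on all multiples of the polynomials $\xi_l(1-\xi_l)$ and satisfies

$$G_t\Big(\prod_{l\in S}\xi_l\Big)=\prod_{j=0}^{|S|-1}\frac{t-j}{N-j}.$$

A calculation on multilinear monomials gives $G_t((e^T\xi)h)=t\,G_t(h)$ whenever $\deg h<N$. The following positivity property is due to Grigoriev [5]; see also [9, Theorem 2.4 and Appendix C].

**Theorem 2.2.** *Let $D\ge1$ be an integer and $t$ a real number with $D\le t\le N-D$. Then $G_t(q^2)\ge0$ for every polynomial $q$ of degree at most $D$.*

## 3. Transfer of certificates

The idea is to average (2.2) over a random vector $b$ whose law depends polynomially on $z$. Let $\varphi$ be a univariate polynomial of degree $p\ge1$ with $0\le\varphi\le1$ on $[0,1]$. Put

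$$\varphi_i:=\varphi(z_i),\qquad v_i:=\varphi_i(1-\varphi_i),\qquad v_S:=\prod_{i\in S}v_i,\qquad\chi_S:=\prod_{i\in S}(b_i-\varphi_i).$$

For a polynomial $F(x,z,b)$, define

$$\mathbb EF:=\sum_{b\in\{0,1\}^n}F(x,z,b)\prod_i\varphi_i^{b_i}(1-\varphi_i)^{1-b_i}\ \in\mathbb R[x,z].$$

The next lemma is the usual biased Fourier expansion [11, Chapter 8], with the degrees recorded.

**Lemma 3.1.** *Let $q,h\in\mathbb R[x,b]$.*

(a) *For binary $b$ we have $q=\sum_Sa_S\chi_S$, where $a_S\in\mathbb R[x,z]$ and $\deg a_S\le p(\deg q-|S|)$. Moreover, $a_S=0$ if $|S|$ exceeds the degree of $q$ in $b$.*

(b) *We have $\mathbb Eq^2=\sum_Sv_Sa_S^2$. Each $v_S$ is a sum of terms $\tilde q^2u_T$ of degree at most $2p|S|$. Hence $\mathbb Eq^2$ is a sum of such terms of degree at most $2p\deg q$.*

(c) *If $\varphi(1)=1$, then $\mathbb E[hx_i(1-b_i)]$ is a multiple of $x_i(1-z_i)$ of degree at most $p(\deg h+2)$.*

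*Proof.* For (a), make $q$ multilinear in $b$ and take its Taylor expansion at $b=(\varphi_1,\dots,\varphi_n)$. Independence gives $\mathbb E\chi_S\chi_{S'}=0$ for $S\ne S'$ and $\mathbb E\chi_S^2=v_S$. Applying the Markov–Lukács theorem to each $v_i$ completes (b). The expression in (c) equals $x_i(1-\varphi_i)\,\mathbb E[h|_{b_i=0}]$, and $1-z_i$ divides $1-\varphi_i$. □

Only the budget term in (2.2) remains. The obvious choice $\varphi(t)=t$ does not handle it.

*Example 1.* For $\varphi(t)=t$ we have $\mathbb E[b_1^2(\kappa-e^Tb)]=z_1(\kappa-e^Tz)-u_1$. This is negative at every feasible point with $e^Tz=\kappa$ and $0<z_1<1$.

*Remark 1.* The choice $\varphi(t)=t$, which is the rounding of [1], does work if $s_1$ is independent of $b$. Hence $\rho_1(k)=\beta_1(k)$. It also works for the penalized problem of [4], which has objective $f(x)+\nu e^Tz$ and no budget. There the binary and continuous hierarchies coincide at every order. The losses studied below are thus caused by the budget constraint.

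### 3.1. Shifted budget

With squared probabilities, the budget term has an explicit decomposition. The parameter $c$ below equals one in our main application.

**Lemma 3.2.** *Let $0<c\le1$, $t_i:=cz_i$, and $\varphi_i=t_i^2$. For $q=\sum_Sa_S\chi_S$ and $r\in\mathbb R$,*

$$\begin{aligned}\mathbb E\big[q^2(c\kappa+r-e^Tb)\big]={}&c(\kappa-e^Tz)\sum_Sv_Sa_S^2+\sum_S(r-|S|)\,v_Sa_S^2\\&+\sum_i\sum_{S\not\ni i}t_i(1-t_i)\,v_S\big(a_S-(t_i+t_i^2)a_{S\cup\{i\}}\big)^2.\end{aligned}\tag{3.1}$$

*Proof.* We use the splitting

$$c\kappa+r-e^Tb=c(\kappa-e^Tz)+r+\sum_i(t_i-b_i).$$

Fix $i$ and omit it from $t_i,b_i,v_i$. Since $b=1$ has probability $t^2$,

$$\mathbb E(t-b)=t(1-t),\qquad\mathbb E[(b-t^2)(t-b)]=-v,\qquad\mathbb E[(b-t^2)^2(t-b)]=v(t+t^2-1).$$

Furthermore, $v=t(1-t)(t+t^2)$. For $a,a'$ independent of $b$, it follows that

$$\mathbb E\big[(a+a'(b-t^2))^2(t-b)\big]=t(1-t)\big(a-(t+t^2)a'\big)^2-v\,a'^2.$$

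Now write $q=\sum_{S\not\ni i}\chi_S\,\big(a_S+a_{S\cup\{i\}}(b_i-t_i^2)\big)$. Orthogonality in the other coordinates yields

$$\mathbb E[q^2(t_i-b_i)]=\sum_{S\not\ni i}t_i(1-t_i)v_S\big(a_S-(t_i+t_i^2)a_{S\cup\{i\}}\big)^2-\sum_{S\ni i}v_Sa_S^2.$$

When we sum over $i$, each $v_Sa_S^2$ is subtracted $|S|$ times. Together with Lemma 3.1(b), this gives (3.1). □

We can now prove (1.3). No compactness or constraint qualification is needed.

**Theorem 3.3.** *For every polynomial problem (1.1) and every $d\ge1$,*

$$\beta_d(\kappa+d-1)\le\rho_{2d}(\kappa)\le\beta_{2d}(\kappa).$$

*Proof.* The second inequality is (2.1). For the first, take (2.2) with $k=\kappa+d-1$ and apply $\mathbb E$ with $\varphi(t)=t^2$. The left-hand side remains $f-\gamma$. By Lemma 3.1, the images of $s_0$ and of the last sum belong to $P_{2d}(\kappa)$.

Let $q^2g_J$ be a term of $s_1$, and use (3.1) with $c=1$ and $r=d-1$. Since $a_S=0$ for $|S|>r$, every coefficient $r-|S|$ that occurs is nonnegative. After expanding $v_S$ as in Lemma 3.1(b) and multiplying by $g_J$, all summands have the form required in Definition 2.1. Their degrees are at most

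$$4\deg q+2+\deg g_J\le2(2\deg q+1+\deg g_J)\le4d.$$

Thus $f-\gamma\in P_{2d}(\kappa)$. □

For sparse principal component analysis, the shift can be exchanged for a factor $1+O(d/\kappa)$ when $d\le\kappa/2$, independently of $n$.

**Corollary 3.4.** *Let $f(x)=-x^TAx$ with $A$ positive semidefinite, and let $X$ be given by $g(x):=1-\|x\|_2^2\ge0$. For $1\le d\le\kappa$,*

$$\rho_{4d}(\kappa)\ge\Big(1-\frac{d-1}{\kappa}\Big)^{-4}\beta_d(\kappa).$$

*Proof.* Put $c:=1-(d-1)/\kappa$, so that $\kappa=c\kappa+d-1$. Replace $x$ by $b\circ x$ in (2.2) with $k=\kappa$. The last sum vanishes, degrees at most double, and

$$g(b\circ x)=g(x)+\sum_i\big(x_i(1-b_i)\big)^2.$$

The budget term is now multiplied by a sum of terms $\tilde q^2$ and $\tilde q^2g(x)$ in which $\tilde q$ has degree at most $d-1$ in $b$. Indeed, the substitution leaves each $q$ with degree at most $\deg q$ in $b$, and a term $q^2g$ of $s_1$ has $\deg q\le d-2$.

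Apply $\mathbb E$ with $\varphi(t)=(ct)^2$. Lemmas 3.1 and 3.2, with the Markov–Lukács theorem applied to $t_i(1-t_i)$, give $\mathbb Ef(b\circ x)-\gamma\in P_{4d}(\kappa)$. Up to multiples of the $x_i(1-z_i)$ of degree at most six,

$$\mathbb Ef(b\circ x)=c^4f(x)-(c^2-c^4)\sum_iA_{ii}x_i^2.$$

Since $A_{ii}\ge0$, we obtain $c^4f-\gamma\in P_{4d}(\kappa)$. □

### 3.2. Unchanged budget

If the budget is kept fixed, a rounding probability concentrated near $z_i=1$ gives an approximate transfer.

**Theorem 3.5.** *Let $X$ be compact and $f-\gamma\in B_d(\kappa)$. Then there is a constant $C$, depending on the problem and the certificate, such that $\rho_D(\kappa)\ge\gamma-C/D^2$ for all sufficiently large $D$.*

*Proof.* Let $T_p$ be the Chebyshev polynomial of degree $p\ge1$, and set

$$\varphi(t):=\frac{t\,(1-T_p(t))}{p^2(1-t)},\qquad\delta:=\frac2{p^2}.$$

Recall that $T_p(1)=1$ and $T_p'(1)=p^2$, and that $|T_p|\le1$ and $|T_p'|\le p^2$ on $[-1,1]$. Hence $\varphi$ is a polynomial of degree $p$ with $\varphi(1)=1$. On $[0,1]$ it satisfies $0\le\varphi(t)\le t$ and $(1-t)\varphi(t)\le\delta$.

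In (2.2), let $\Lambda$ be the set of indices $i$ such that $s_1$ depends on $b_i$, and put $\tau:=\sum_{i\in\Lambda}s_1|_{b_i=1}$. We have

$$\mathbb E[s_1(\kappa-e^Tb)]=(\kappa-e^Tz)\,\mathbb Es_1+\sum_i\mathbb E[s_1(z_i-b_i)].$$

For $i\notin\Lambda$, the $i$th summand is $(z_i-\varphi_i)\mathbb Es_1$. For $i\in\Lambda$,

$$\mathbb E[s_1(z_i-b_i)]+\delta\,\mathbb E[s_1|_{b_i=1}]=z_i(1-\varphi_i)\,\mathbb E[s_1|_{b_i=0}]+\big(\delta-(1-z_i)\varphi_i\big)\,\mathbb E[s_1|_{b_i=1}].$$

The three univariate factors are nonnegative on $[0,1]$ and have Markov–Lukács representations of degree at most $p+2$. By Lemma 3.1, the expectations they multiply have representations of degree at most $p(2d-1)$. Consequently,

$$f-\gamma+\delta\,\mathbb E\tau\in P_{dp+1}(\kappa).\tag{3.2}$$

Choose $M>0$ with $M>\tau$ on $X\times\{0,1\}^n$. For each binary vector $\bar b$, apply Schmüdgen's theorem to $M-\tau(\cdot,\bar b)$ and multiply by the squared indicator polynomial of $\bar b$. Summation shows that, for binary $b$, the polynomial $M-\tau$ equals a sum of terms $q^2g_J$ of degree at most $2d'$, where $d'\ge d$ is independent of $p$. Lemma 3.1 gives $M-\mathbb E\tau\in P_{d'p}(\kappa)$. Adding $\delta$ times this to (3.2) yields $\rho_{d'p+1}(\kappa)\ge\gamma-2M/p^2$ for all $p$. The assertion follows because $\rho_D$ is nondecreasing in $D$. □

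## 4. Limits of the transfer

One family of problems shows that both the shift in Theorem 3.3 and the rate in (3.2) are sharp. Fix integers $1\le r\le\kappa\le N$ and a real number $0<\theta\le r$. The variables are $x\in\mathbb R^r$ and $\xi\in\mathbb R^N$, so that $n=r+N$. With $W:=e^T\xi-\kappa+\theta$, the problem is

$$\begin{aligned}\min_{x,\xi}\ -W\quad\text{s.t.}\quad&x_i-W\ge0,\quad1-x_i^2\ge0&&\forall i=1,\dots,r,\\&\xi_l(1-\xi_l)\ge0&&\forall l=1,\dots,N,\\&\|(x,\xi)\|_0\le\kappa.\end{aligned}\tag{4.1}$$

We denote the auxiliary variables of $x$ and $\xi$ by $z$ and $\zeta$, respectively.

### 4.1. The binary model

In the binary model, a case distinction on $z$ certifies optimality.

**Proposition 4.1.** *Problem (4.1) satisfies $\beta_{r+1}(\kappa+r-\theta)=f^*=0$.*

*Proof.* Put $\omega_0:=z_1\cdots z_r$ and $\omega_i:=z_1\cdots z_{i-1}(1-z_i)$ for $i=1,\dots,r$. These polynomials sum to one. Let $\equiv$ denote equality up to multiples of the binary and complementarity equations of degree at most $2r+2$. We claim that

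$$-W\equiv\sum_{i=1}^r\omega_i^2(x_i-W)+\omega_0^2(\kappa+r-\theta-e^Tz-e^T\zeta)+\omega_0^2\sum_{l=1}^N\big[(\zeta_l-\xi_l)^2+\xi_l(1-\xi_l)\big].\tag{4.2}$$

The first sum reduces to $-(1-\omega_0)W$. The second term reduces to $\omega_0(\kappa-\theta-e^T\zeta)$. The last term reduces to $\omega_0(e^T\zeta-e^T\xi)$, because

$$(\zeta_l-\xi_l)^2+\xi_l(1-\xi_l)=\zeta_l-\xi_l-\zeta_l(1-\zeta_l)+2\xi_l(1-\zeta_l).$$

This proves (4.2), and (2.1) gives $0\le\beta_{r+1}(\kappa+r-\theta)\le f^*$. The value zero is attained by $x=0$ and any $\xi\in[0,1]^N$ with $e^T\xi=\kappa-\theta$ and $\|\xi\|_0\le\kappa$. □

### 4.2. The continuous model

We first eliminate $\xi$ and $\zeta$. For $\lambda\in\{0,1\}$ and variables $(w,x,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^r$, define

$$\ell_0:=\theta-\lambda w-e^Tz,\qquad\ell_i:=x_i-w\quad(i=1,\dots,r),$$

as well as $Q:=[-1,1]^{1+r}\times[0,1]^r$ and $V:=\{(w,x,z)\mid x_i(1-z_i)=0\ \forall i\}$. A *reduced certificate of order $D$ and error $\varepsilon$* is an identity

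$$\varepsilon-w=\sum_{J\subseteq\{0,\dots,r\}}A_J\prod_{j\in J}\ell_j\qquad\text{on }V,\tag{4.3}$$

where the $A_J$ are polynomials of degree at most $2D-|J|$ that are nonnegative on $Q$.

**Lemma 4.2.** *Let $1\le D\le\min\{\kappa-r,N-\kappa\}-1$. If $\varepsilon-W\in P_D(\kappa)$ for problem (4.1), then there is a reduced certificate of order $D$ and error $\varepsilon$ with $\lambda=1$.*

*Proof.* Substitute $\zeta=\xi$ in the given representation. The budget polynomial becomes $\theta-W-e^Tz$. Then apply $G:=G_{\kappa-\theta+w}$ to the variables $\xi$, treating $w$ as an indeterminate.

The map $G$ is $\mathbb R[x,z]$-linear and does not increase degrees. Since $2D<N$, it satisfies $G(Wh)=wG(h)$ in all degrees that occur. For $|w|\le1$ we have $D\le\kappa-\theta+w\le N-D$. Thus Theorem 2.2 gives $G(q^2)\ge0$ on $Q$ whenever $\deg q\le D$.

Every summand that contained $\xi_l(1-\xi_l)$, $\zeta_l(1-\zeta_l)$, or $\xi_l(1-\zeta_l)$ is mapped to zero. The images of multiples of $x_i(1-z_i)$ vanish on $V$. Each remaining summand is mapped to a product of $G(q^2)$, some factors $1-x_i^2$ and $u_i$, and some distinct $\ell_j$. Collecting terms gives (4.3). □

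The next lemma contains the obstruction. The multipliers $A_\emptyset$ and $A_{\{0\}}$ must be small for an open set of fractional $z$. Being polynomials, they are then also small at $z=e$.

**Lemma 4.3.** *Let $\theta>0$ and $\theta+\lambda>1$. For every $D$ there is an $\varepsilon_0>0$ such that all reduced certificates of order $D$ have error at least $\varepsilon_0$.*

*Proof.* Suppose not. After adding nonnegative constants to $A_\emptyset$, we have reduced certificates $(A_J^\nu)$ with errors $1/\nu$ for all $\nu\in\mathbb N$. Let $o$ denote the point $(w,x,z)=(0,0,e)$.

For $z\in(0,1)^r$ with $e^Tz<\theta$, identity (4.3) gives

$$1/\nu=A_\emptyset^\nu(0,0,z)+A_{\{0\}}^\nu(0,0,z)\,(\theta-e^Tz).$$

Both multipliers therefore tend to zero on a nonempty open set of vectors $z$. Their degrees are bounded, so they tend to zero for every $z$. In particular,

$$A_\emptyset^\nu(o)\to0,\qquad A_{\{0\}}^\nu(o)\to0.\tag{4.4}$$

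For $i=1,\dots,r$, consider the affine space $V_i:=\{z_i=1,\ x_j=0\ \forall j\ne i\}\subseteq V$. Choose $w\in(-1,0)$ with $\theta-\lambda w>1$, let $x_i=0$, and take $z_j>0$ small for $j\ne i$. This point has a compact neighborhood in $V_i$ that lies in $Q$ and on which all $\ell_j$ are positive. There, each summand in (4.3) lies between zero and two. Hence the restrictions $A_J^\nu|_{V_i}$ have bounded coefficients.

Pass to a subsequence along which these restrictions converge for all $i$ and $J$. On each $V_i$, the limits satisfy (4.3) with $\varepsilon=0$ and are nonnegative on $V_i\cap Q$. Their values $\alpha_J:=\lim A_J^\nu(o)$ at $o$ do not depend on $i$.

Restrict further to the plane $V_i\cap\{z=e\}$, which has coordinates $(w,x_i)$. On this plane the limits of $A_\emptyset^\nu$ and $A_{\{0\}}^\nu$ are nonnegative near $o$, and they vanish at $o$ by (4.4). So they have no constant or linear terms. Summands containing at least two of $\ell_1,\dots,\ell_r$ have none either. Comparing linear terms, we obtain

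$$-w=\eta_ix_i-w\sum_{j=1}^r\eta_j,\qquad\text{where }\ \eta_j:=\alpha_{\{j\}}+(\theta-r)\alpha_{\{0,j\}}.$$

Thus $\eta_i=0$ for every $i$, while $\sum_j\eta_j=1$. This is a contradiction. □

It follows that the shift in Theorem 3.3 is optimal.

**Theorem 4.4.** *Let $d\ge2$, $0\le s<d-1$, and $\min\{\kappa,n-\kappa\}>d$. Then problem (4.1) with $r=d-1$, $\theta=d-1-s$, and $N=n-r$ satisfies*

$$\rho_D(\kappa)<\beta_d(\kappa+s)=f^*\qquad\text{for all }1\le D\le\min\{\kappa,n-\kappa\}-d.$$

*Proof.* Proposition 4.1 gives $\beta_d(\kappa+s)=f^*=0$. The stated range of $D$ is that of Lemma 4.2. Lemma 4.3 with $\lambda=1$ therefore gives $\rho_D(\kappa)\le-\varepsilon_0<0$. □

For $r=\theta=1$, problem (4.1) amounts to maximizing $e^T\xi$ subject to $e^T\xi\le\kappa-1+x_1$, the variable bounds, and the cardinality constraint. Here we can determine the error up to absolute constants.

**Theorem 4.5.** *For $r=\theta=1$, problem (4.1) satisfies $\beta_2(\kappa)=f^*$ and*

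$$\frac1{320D^2}\le f^*-\rho_D(\kappa)\le\frac{32}{D^2}\qquad\text{for all }3\le D\le\min\{\kappa,n-\kappa\}-2.$$

*Proof.* The first assertion is Proposition 4.1. In (4.2), the multiplier of the budget is $z_1^2$, so (3.2) holds with $d=2$, $\gamma=0$, and $\tau=1$. Choosing $p=\lfloor(D-1)/2\rfloor\ge D/4$ proves the upper bound.

For the lower bound, put $\mu:=2D$ and suppose that $\varepsilon-W\in P_D(\kappa)$ with $0\le\varepsilon<1/(80\mu^2)$. We use the coordinates $(w,x,y)$ with $x=x_1$ and $y=1-z_1$. Lemma 4.2 gives

$$\varepsilon-w=A+B(x-w)+C(y-w)+F(x-w)(y-w)\qquad\text{whenever }xy=0,\tag{4.5}$$

where $A,B,C,F\ge0$ on $[-1,1]^2\times[0,1]$ and each summand has degree at most $\mu$.

On the segment $w=y=0$, $0\le x\le1$, we have $0\le xB\le\varepsilon$. Markov's inequality for $xB-\varepsilon/2$ yields $B(0,0,0)\le\mu^2\varepsilon$. The segment $w=x=0$, $0\le y\le1$, gives $C(0,0,0)\le\mu^2\varepsilon$ in the same way.

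Now let $x=y=0$. Since $A(0,0,0)=\varepsilon$, we can write $A(w,0,0)=\varepsilon+wH(w)$ with a polynomial $H$. Differentiating (4.5) at $w=0$ gives

$$H(0)=-1+B(0,0,0)+C(0,0,0)\le-\tfrac12.$$

For $-1\le w<0$, all summands of (4.5) are nonnegative. Hence $0\le A(w,0,0)\le\varepsilon-w$, which means $-1\le H(w)\le\varepsilon/|w|$. In particular, $|H|\le1$ on $[-1,-1/(4\mu^2)]$.

Let $M:=\max_{[-1,0]}|H|$. Markov's inequality gives $M\le1+2\mu^2M/(4\mu^2)$, so $M\le2$. Repeated application gives $|H^{(j)}(0)|\le2(2\mu^2)^j$. At $w_0:=1/(20\mu^2)$, Taylor's formula therefore yields

$$H(w_0)\le-\tfrac12+2\big(\exp(1/10)-1\big)<-\tfrac14.$$

It follows that $A(w_0,0,0)<\varepsilon-1/(80\mu^2)<0$, contradicting the nonnegativity of $A$. □

*Remark 2.* The proof of the Guignard condition in [3, section 4.1] rests on the fact that only the complementarity equations link the original and the auxiliary variables. This excludes examples like that of Scheel and Scholtes [13]. The system behind (4.5) is $w\le x$, $w\le y$, $xy=0$, which has exactly the excluded pattern. By Lemma 4.2, a certificate of low order must be valid for this system as well.

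Theorems 4.4 and 4.5 concern orders below the dimension. Our last result applies to all orders.

**Theorem 4.6.** *The four-variable problem*

$$\min_{w,x}\ -w\quad\text{s.t.}\quad x_i-w\ge0,\ \ 1-x_i^2\ge0\ \ (i=1,2,3),\quad1-w^2\ge0,\quad\|(w,x)\|_0\le3$$

*satisfies $\rho_D(3)<\beta_5(3)=f^*=0$ for every $D\ge1$.*

*Proof.* Let $z_0$ and $z\in\mathbb R^3$ be the auxiliary variables of $w$ and $x$. Define $\omega_0,\dots,\omega_3$ as in Proposition 4.1, and put $\omega:=z_0\omega_0$. Up to multiples of the binary and complementarity equations of degree at most ten,

$$-w\equiv\sum_{i=1}^3\omega_i^2(x_i-w)+\omega^2(3-z_0-e^Tz)+\tfrac12\omega^2\big[(1-w)^2+(1-w^2)\big].$$

Indeed, the three parts reduce to $-(1-\omega_0)w$, $-\omega$, and $\omega-\omega_0w$. Since the origin is feasible, $\beta_5(3)=f^*=0$.

If $\varepsilon-w\in P_D(3)$, then setting $z_0=1$ gives a reduced certificate with $r=3$, $\theta=2$, and $\lambda=0$. Here the factors $1-w^2$, $1-x_i^2$, and $u_i$ are absorbed into the $A_J$. Lemma 4.3 shows that $\rho_D(3)<0$. □

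## 5. Final remarks

The two models of [3] have the same solutions but different certificates of optimality. At order $d$, a shift of $d-1$ in the budget and a doubling of the order make up for the difference, and no smaller shift does so in general.

Products of constraints play a limited role in these results. Our binary certificates in section 4 use none, while the lower bounds allow all of them. The separations therefore also hold for Lasserre's hierarchy without products. The transfer in Theorem 3.3 introduces only products with the factors $u_T$. We have not proved a transfer that avoids these factors, and we do not know whether the order $2d$ can be lowered. Our lower bounds also do not cover the variant of the model with the equation $e^Tz=\kappa$ mentioned in [3, Remark 1].

## References

[1] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. A. Kelner, D. Steurer, and Y. Zhou, *Hypercontractivity, sum-of-squares proofs, and their applications*, in Proceedings of STOC, 2012; full version arXiv:1205.4484.

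[2] I. Bomze, B. Peng, Y. Qiu, and E. A. Yıldırım, *Tighter yet more tractable relaxations and nontrivial instance generation for sparse standard quadratic optimization*, arXiv:2406.01239, 2024.

[3] O. P. Burdakov, C. Kanzow, and A. Schwartz, *Mathematical programs with cardinality constraints: Reformulation by complementarity-type conditions and a regularization method*, SIAM J. Optim., 26 (2016), pp. 397–425.

[4] M. Feng, J. E. Mitchell, J.-S. Pang, X. Shen, and A. Wächter, *Complementarity Formulation of $\ell_0$-norm Optimization Problems*, Technical Report, Northwestern University, 2013.

[5] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity, 10 (2001), pp. 139–154.

[6] D. Hou, T. P. D. Nguyen, K.-C. Toh, and G. Wang, *Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs*, arXiv:2606.22894, 2026.

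[7] S. Lämmel and V. Shikhman, *Global aspects of the continuous reformulation for cardinality-constrained optimization problems*, arXiv:2212.13422.

[8] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[9] T. Lee, A. Prakash, R. de Wolf, and H. Yuen, *On the sum-of-squares degree of symmetric quadratic functions*, in Proceedings of CCC, 2016; arXiv:1601.02311.

[10] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program., 146 (2014), pp. 97–121.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[12] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, New York, 1990.

[13] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

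[14] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann., 289 (1991), pp. 203–206.

[15] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity, 12 (1996), pp. 167–174.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

[17] A. Wiegele and S. Zhao, *Tight SDP relaxations for cardinality-constrained problems*, arXiv:2107.11338, 2021.
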